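# DUALITY IN VECTOR OPTIMIZATION BEYOND RELATIVE SOLIDNESS: EXACT CRITERIA ALONG RAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jahn's Lagrangian vector dual problems in real linear spaces, in the form given by Günther, Khazayel and Tammer. Their theorems on weak and extended Henig proper minimality assume stability of the scalarized problems and an intrinsic core condition. We replace these assumptions by primal conditions along single rays. The conditions are necessary and sufficient whenever the convexified image set of objective and constraint is *subsolid*, meaning that every nonnegative concave function on it has an affine majorant. Relatively solid convex sets are subsolid, and so are all linear images of nonempty closed convex subsets of Fréchet spaces. For a relatively solid ordering cone and a constraint cone closed in the convex core topology, the criterion for the weak dual holds for all convex problems exactly when both cones span subspaces of finite codimension and the constraint cone is subsolid. For uniformly subsolid image sets, we also determine the ordering cones for which the criterion for the proper dual takes Benson's form.

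**Keywords.** Vector optimization, Lagrangian duality, algebraic closure, intrinsic core, proper minimality, regularity

**Mathematics Subject Classification.** 90C29, 90C46, 90C48, 52A05, 46A40

## 1. Introduction

A Lagrangian dual problem certifies optimality by linear functionals. In Jahn's approach to vector duality [12], the certificate consists of a weight for the objective and a multiplier for the constraint. A basic question is which primal solutions have such a certificate.

Günther, Khazayel and Tammer [10] carried this approach over to real linear spaces with an ordering cone $K$ that need not be solid or pointed. Their main theorems [10, Th. 4.5–4.7] identify the weakly or properly minimal points of a convex, suitably closed upper image $A$ with the dual solutions. They assume that the scalarized problem is stable for every admissible weight. For weak and extended proper minimality, they also assume that $K$ is relatively solid and that

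$$y+\operatorname{icor}K\subseteq\operatorname{icor}A \tag{1.1}$$

at the primal solutions $y$. Condition (1.1) forces $A$ to be relatively solid. For nonsolid $K$ it is restrictive even in finite dimensions (Remark 4.3).

Three lines of earlier work bear on the question of exact conditions.

- **Algebraic conditions.** Adán and Novo [1, 2, 3] use an algebraic closure to study weak efficiency, proper efficiency in the style of Benson [4], and duality. Their separation arguments rest on solidness assumptions; see also Novo and Zălinescu [17] and, for scalar problems, Cuong and Tran [5]. Khanh, Khoa and Mo [15] characterize zero duality gaps of conic linear programs through separation conditions, and obtain one inclusion for the algebraic closure.
- **Exact scalar conditions.** Multipliers are characterized by bounded steepness of the value function (Gale [8], Rockafellar [18]) or through the closure of a conic hull (Flores-Bazán and Mastroeni [7]). These conditions involve a whole neighborhood of perturbations at once. In finite dimensions, single rays suffice [19, Th. 23.3].
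- **Strictly positive functionals.** Theorems of Kreps–Yan type combine many positive functionals into one strictly positive functional; see Kreps [16], Jouini, Napp and Schachermayer [14], and Rokhlin [20].

We keep the dual problems of [10] and show that single rays suffice far beyond the relatively solid case. If the convexified image set is subsolid, both dual solution sets have an exact primal description (Theorem 4.2). This gives necessary and sufficient conditions for the duality identities (Theorems 4.3 and 4.4). The hypothesis holds for every problem with a closed convex joint epigraph in Fréchet spaces. It also holds for arbitrary objective and constraint maps if the two cones are closed and generating in Fréchet spaces.

The duality statements of [10, Th. 4.5 and 4.7] follow from our results. Theorem 4.6 of [10] has no solidness hypothesis; for subsolid image sets, we replace its stability and closedness assumptions by exact ones. Theorems 4.5 and 4.6 below show that our assumptions on the cones are sharp.

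Several classical ideas enter the proofs. The convex series argument in Proposition 3.1 is the one behind the automatic continuity of positive functionals (see [13] and [21, V.5.5]). Lemma 4.2 uses Jahn's argument for converse duality, and Proposition 3.2 adapts arguments from [16, 14, 20].

## 2. Preliminaries

Let $Z$ be a real linear space with algebraic dual $Z'$. For a convex set $M\subseteq Z$, we write $\operatorname{cor}M$ for the core and $\operatorname{icor}M$ for the core relative to $\operatorname{aff}M$. The set is *relatively solid* if $\operatorname{icor}M\ne\emptyset$. Its algebraic closure is

$$\operatorname{acl}M:=\{z\in Z\mid \exists m\in M:\ [m,z)\subseteq M\}.$$

By $\operatorname{cl}M$ we mean the closure in the convex core topology $\tau_c$, which is generated by all seminorms on $Z$. Every linear functional is $\tau_c$-continuous, and $\operatorname{acl}M\subseteq\operatorname{cl}M\subseteq\operatorname{aff}M$. Fréchet spaces are understood to be locally convex.

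Cones contain $0$. For a convex cone $T$, put $\ell(T):=T\cap(-T)$ and $T^+:=\{z'\in Z'\mid z'\ge0\text{ on }T\}$. The separation theorem and the definition of $\operatorname{acl}$ give

$$z\in\operatorname{cl}T\iff z'(z)\ge0\ \text{ for all }z'\in T^+, \tag{2.1}$$

$$z\in\operatorname{acl}T\iff \exists w\in T\ \forall n\in\mathbb N:\ w+nz\in T. \tag{2.2}$$

The set $T^+\setminus\ell(T^+)$ consists of the members of $T^+$ that do not vanish identically on $T$. They are positive on $\operatorname{icor}T$.

Throughout, $K$ is a convex cone in a real linear space $E$, with $K\neq\ell(K)$. Put $L:=\operatorname{span}K$ and

$$K^{\&}:=\{k'\in E'\mid k'>0\text{ on }K\setminus\ell(K)\},$$

$$K^\circ:=\{k\in K\mid k'(k)>0\text{ for all }k'\in K^+\setminus\ell(K^+)\}.$$

We have $K^{\&}\subseteq K^+\setminus\ell(K^+)$, and both sets are stable under addition of elements of $K^+$. The set $K^\circ$ is the quasi-relative interior of $K$ for $\tau_c$. If $K$ is relatively solid, then $K^\circ=\operatorname{icor}K$ and $K^+\ne\ell(K^+)$, by the algebraic support theorem.

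For $Y\subseteq E$, define

$$\operatorname{MIN}(Y,K):=\{y\in Y\mid Y\cap(y-(K\setminus\ell(K)))=\emptyset\},$$

$$\operatorname{WMIN}(Y,K):=\{y\in Y\mid Y\cap(y-K^\circ)=\emptyset\}.$$

Replacing $K$ by $-K$ defines $\operatorname{MAX}$ and $\operatorname{WMAX}$. For relatively solid $K$ these are the notions of [10]. Quasi-interior notions were used in vector duality by Grad and Pop [9].

Following [11], let $\mathscr C(K)$ be the family of convex cones $D\ne\ell(D)$ with $K\setminus\ell(K)\subseteq\operatorname{icor}D$. Let $\mathscr D(K)$ consist of those members with nonempty core. The extended and classical Henig properly minimal points are

$$\operatorname{PMIN}(Y,K):=\bigcup_{D\in\mathscr C(K)}\operatorname{MIN}(Y,D),\qquad \operatorname{PMIN}_c(Y,K):=\bigcup_{D\in\mathscr D(K)}\operatorname{MIN}(Y,D).$$

## 3. Separation without relative solidness

### 3.1. Subsolid sets

**Definition 3.1** (Subsolidness). A nonempty convex set $M$ is *subsolid* if every concave function $h:M\to\mathbb R_+$ is bounded on some convex set $B\subseteq M$ with $\operatorname{aff}B=\operatorname{aff}M$. It is *uniformly subsolid* if one such $B$ serves for all $h$.

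No continuity of $h$ is assumed.

**Proposition 3.1.** *The following hold.*

1° *Affine images of (uniformly) subsolid sets are (uniformly) subsolid.*

2° *If $M_1$ is (uniformly) subsolid and $M_2$ is convex and relatively solid, then $M_1+M_2$ is (uniformly) subsolid. In particular, relatively solid convex sets are uniformly subsolid.*

3° *Let $M$ be convex and contain a (uniformly) subsolid set $M_1$. If $\operatorname{aff}M_1$ has finite codimension in $\operatorname{aff}M$, then $M$ is (uniformly) subsolid.*

4° *A nonempty closed convex subset of a Fréchet space is subsolid. In a Banach space it is uniformly subsolid.*

*Proof.* 1° Let $J$ be affine. If $h\circ J$ is bounded on $B$, then $h$ is bounded on $J[B]$, and $\operatorname{aff}J[B]=J[\operatorname{aff}B]$.

2° Fix $m_2\in\operatorname{icor}M_2$ and put $B_2:=M_2\cap(2m_2-M_2)$. Then $\operatorname{aff}B_2=\operatorname{aff}M_2$. Let $h\ge0$ be concave on $M_1+M_2$. The function $h(\cdot+m_2)$ is bounded on a convex set $B_1\subseteq M_1$ with $\operatorname{aff}B_1=\operatorname{aff}M_1$. For $b_i\in B_i$,

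$$h(b_1+b_2)\le h(b_1+b_2)+h(b_1+2m_2-b_2)\le2h(b_1+m_2).$$

Thus $B_1+B_2$ is a suitable set. In the uniform case it does not depend on $h$. The last claim is the case $M_1=\{0\}$.

3° Choose a polytope $\Pi\subseteq M$ that meets $M_1$ and satisfies $\operatorname{aff}(M_1\cup\Pi)=\operatorname{aff}M$. The set $\frac12(M_1+\Pi)$ lies in $M$ and has the same affine hull as $M$. It is (uniformly) subsolid by 1° and 2°. Restricting concave functions to it proves the claim.

4° Let $M$ be the set, and assume $0\in M$. Let $(U_n)$ be a decreasing base of convex neighborhoods of $0$. Each $B_n:=M\cap U_n$ has affine hull $\operatorname{aff}M$.

Suppose that a concave $h:M\to\mathbb R_+$ is unbounded on every $B_n$. Choose $b_n\in B_n$ with $h(b_n)\ge n2^n$. The sequence $(b_n)$ is bounded, so $b:=\sum_{n\ge1}2^{-n}b_n$ converges. Since $M$ is closed and convex, for each $n$ we can write

$$b=2^{-n}b_n+(1-2^{-n})r_n\quad\text{with }r_n\in M.$$

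Hence $b\in M$ and $h(b)\ge n$ for all $n$, a contradiction.

In a Banach space, take every $U_n$ to be the unit ball. The same argument shows that each $h$ is bounded on the intersection of $M$ with this ball. □

**Theorem 3.1.** *For a nonempty convex set $M\subseteq Z$, the following are equivalent.*

1° *$M$ is subsolid.*

2° *Let $M'$ be a convex set in any linear space. If $M'$ contains an image of $M$ under an injective affine map, and the affine hull of that image has finite codimension in $\operatorname{aff}M'$, then $\operatorname{acl}M'=\operatorname{cl}M'$.*

3° *Every concave function $h:M\to\mathbb R_+$ has an affine majorant.*

*In particular, $\operatorname{acl}M=\operatorname{cl}M$ for every subsolid set $M$.*

*Proof.* 1° ⇒ 2°. The set $M'$ is subsolid by Proposition 3.1, so it suffices to prove $\operatorname{cl}M\subseteq\operatorname{acl}M$ for subsolid $M$. Suppose this fails. After a translation, $0\in\operatorname{cl}M\setminus\operatorname{acl}M$. Then $Z_0:=\operatorname{aff}M$ is a linear subspace. Define

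$$h(m):=\sup\{s>0\mid m\in sM\}\qquad(m\in M).$$

If $h(m)=\infty$, convexity gives $[m,0)\subseteq M$, which is excluded. So $1\le h<\infty$. Moreover, $h$ is concave, because $s_1M+s_2M=(s_1+s_2)M$ for $s_1,s_2>0$. Hence $h\le c$ for some $c\geq1$ on a convex set $B\subseteq M$ with $\operatorname{aff}B=Z_0$.

The set $B-B$ is convex, symmetric and absorbing in $Z_0$. Its Minkowski functional extends to a seminorm on $Z$. Since $0\in\operatorname{cl}M$, there are $m\in M$ and $b_1,b_2\in B$ with $cm=b_1-b_2$. Then

$$b_1=b_2+cm\in(1+c)M,$$

so $h(b_1)\ge1+c$, a contradiction.

2° ⇒ 3°. Given $h$, consider the convex cone

$$T:=\mathbb R_+\cdot\{(r,m,1)\mid m\in M,\ r\ge-h(m)\}\subseteq\mathbb R\times Z\times\mathbb R.$$

It contains $\{0\}\times M\times\{1\}$, whose affine hull has codimension two in $\operatorname{aff}T$. As $h$ is finite, (2.2) shows that $(-1,0,0)\notin\operatorname{acl}T=\operatorname{cl}T$. By (2.1), there is $(\alpha,z',\beta)\in T^+$ with $\alpha>0$. Therefore $h\le(z'+\beta)/\alpha$ on $M$.

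3° ⇒ 1°. Let $\alpha$ be an affine majorant of $h$, and fix $m_0\in M$. Then $h$ is bounded on $B:=\{m\in M\mid\alpha(m)\le\alpha(m_0)+1\}$. This set contains an initial piece of every segment $[m_0,m]$ with $m\in M$. Hence $\operatorname{aff}B=\operatorname{aff}M$. □

**Remark 3.1.** The cone $\mathbb R^{(\mathbb N)}_+$ of finitely supported nonnegative sequences is not subsolid. The function $h(x):=\max\{n\mid x_n>0\}$, with $h(0):=0$, is concave. It has no affine majorant, since it equals $n$ at every positive multiple of the $n$th unit vector.

### 3.2. Strictly positive functionals

**Definition 3.2** (Exhaustion property). The cone $K$ has the *exhaustion property* if the following holds. Let $S\subseteq L'$ be a convex set of functionals that are nonnegative on $K$, and let $S$ be compact for pointwise convergence. If each $k\in K\setminus\ell(K)$ satisfies $s(k)>0$ for some $s\in S$, then a single $s\in S$ is positive on all of $K\setminus\ell(K)$.

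**Proposition 3.2.** *The following cones have the exhaustion property:*

1° *closed generating convex cones in separable Fréchet spaces;*

2° *$L^p_+(\mu)$, for $1\le p\le\infty$ and any probability measure $\mu$.*

*Proof.* Let $S$ be as in Definition 3.2. By compactness and convexity, $S$ contains $\sum_{n\ge1}2^{-n}s_n$ for every sequence $(s_n)$ in $S$.

1° A linear functional that is nonnegative on a closed generating cone in a Fréchet space is continuous [21, V.5.5]. So the sets $\{s>0\}$, $s\in S$, form an open cover of $K\setminus\ell(K)$. Take a countable subcover and form the series above.

2° We follow the idea of [20]. The function $q(x):=\max_{s\in S}s(x)$ is sublinear, increasing and positive on $K\setminus\{0\}$. For $0<\varepsilon\le1$, put

$$H_\varepsilon:=\Big\{x\ \Big|\ 0\le x\le1,\ \int x\,d\mu\ge\varepsilon\Big\}.$$

Suppose that $q(x_n)\to0$ for a sequence in $H_\varepsilon$. Weak compactness in $L^2(\mu)$ and Mazur's lemma give $z_n\in\operatorname{conv}\{x_j\mid j\ge n\}$ converging almost everywhere to an element of $H_\varepsilon$. Still $q(z_n)\to0$. By Egorov's theorem, there are $\delta>0$ and a set $F$ of positive measure with $z_n\ge\delta1_F$ for large $n$. Hence $q(1_F)=0$, a contradiction.

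Thus $\inf_{H_\varepsilon}q>0$. Since $S$ is compact and convex and $H_\varepsilon$ is convex, the minimax theorem [6] gives

$$\max_{s\in S}\inf_{x\in H_\varepsilon}s(x)=\inf_{x\in H_\varepsilon}q(x)>0.$$

Let $s_n$ attain the maximum for $\varepsilon=1/n$. For $x\in K\setminus\{0\}$, the functional $\sum2^{-n}s_n$ is positive at $\min\{x,1\}$, and therefore at $x$. □

The property fails for $\ell^1_+(\Gamma)$ with $\Gamma$ uncountable, although this cone has a strictly positive functional. To see this, take for $S$ the positive part of the unit ball of $\ell^2(\Gamma)$.

## 4. Duality for abstract vector optimization problems

### 4.1. Primal and dual problems

Let $X$ and $V$ be real linear spaces, $C\subseteq V$ a convex cone, and $\widehat\Omega\subseteq X$ a set. Given maps $f:\widehat\Omega\to E$ and $g:\widehat\Omega\to V$, consider

$$f(x)\to\min\text{ w.r.t. }K,\qquad x\in\Omega:=\{x\in\widehat\Omega\mid g(x)\in-C\}. \tag{P}$$

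We assume $\Omega\ne\emptyset$. The problem is called *convex* if $\widehat\Omega$ is convex, $f$ is $K$-convex and $g$ is $C$-convex. Convexity is assumed only where stated.

For $y\in E$, let

$$\Lambda(y):=\{(k',c')\in K^+\times C^+\mid k'(f(x))+c'(g(x))\ge k'(y)\ \text{ for all }x\in\widehat\Omega\}.$$

The dual problems of [10] ask for $\operatorname{MAX}(\Psi^1,K)$ and $\operatorname{WMAX}(\Psi^2,K)$, where

$$\Psi^1:=\{y\mid\exists(k',c')\in\Lambda(y):\ k'\in K^{\&}\},$$

$$\Psi^2:=\{y\mid\exists(k',c')\in\Lambda(y):\ k'\notin\ell(K^+)\}.$$

The scalarized problem with weight $k'$ is *stable* if $\inf_\Omega k'\circ f=\inf_{\widehat\Omega}(k'\circ f+c'\circ g)$ for some $c'\in C^+$. Conditions (R3) and (R4) of [10] require stability for all $k'\in K^{\&}$ and all $k'\in K^+\setminus\ell(K^+)$, respectively.

On the primal side, we use the sets

$$A:=f[\Omega]+K,\qquad M_0:=(f,g)[\widehat\Omega]+K\times C,\qquad M:=\operatorname{conv}M_0,$$

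$$\bar A:=\{y\in E\mid(y,0)\in\operatorname{acl}M\}\supseteq A.$$

**Proposition 4.1.** *The set $M$ is subsolid in each of the following cases.*

1° *$M$ is relatively solid.*

2° *$X$, $E$ and $V$ are Fréchet spaces, and the joint epigraph*
$$\{(x,y,v)\mid x\in\widehat\Omega,\ y\in f(x)+K,\ v\in g(x)+C\}$$
*is closed and convex.*

3° *The spans of $K$ and $C$ have finite codimension, and each of the two cones is relatively solid or closed for a Fréchet topology on its space.*

*The set $M$ is uniformly subsolid in case 1°, and also in cases 2° and 3° if the Fréchet spaces are Banach spaces.*

*Proof.* Apply Proposition 3.1. In case 2°, $M$ is a projection of the joint epigraph. In case 3°, $K\times C$ is (uniformly) subsolid by parts 2° and 4° of that proposition. Since $M$ contains a translate of $K\times C$, part 3° applies. □

If $K$ and $C$ are closed and generating in Fréchet spaces, all members of $K^+$ and $C^+$ are continuous. In this case the results below also apply to the duals formed with continuous functionals.

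### 4.2. Conditions along rays

For $y\in E$, define

$$T(y):=\mathbb R_+\cdot(M-(y,0)),\qquad N(y):=\{k\in K\mid(-k,0)\in\operatorname{acl}T(y)\}.$$

We consider three conditions at $y$:

- **(W)** $N(y)\ne K$.
- **(B)** $N(y)=\ell(K)$.
- **(H)** There are $D\in\mathscr C(K)$ and $d\in\operatorname{icor}D$ with $(-d,0)\notin\operatorname{acl}(T(y)+D\times\{0\})$.

Condition (B) is an algebraic Benson condition of the kind studied in [2], applied to objective and constraint together. Condition (H) is its counterpart with a Henig dilating cone.

**Remark 4.1.** Suppose that $M_0$ is convex. By (2.2), a nonzero $k\in K$ belongs to $N(y)$ exactly when there are one pair $(a,v)\in E\times V$, numbers $t_n>0$ and points $x_n\in\widehat\Omega$ such that

$$f(x_n)\in y+t_n(a-nk)-K,\qquad g(x_n)\in t_nv-C$$

for all large $n$. Thus $N(y)$ collects the directions in which a perturbation along one fixed ray yields an unbounded rate of improvement.

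### 4.3. Weak vector duality

The first lemma is the usual weak duality argument (compare [10, Th. 4.1 and 4.2]).

**Lemma 4.1.** *For all $y\in E$, we have $\Lambda(y)=T(y)^+$. For $Y=f[\Omega]$ and for $Y=A$,*

$$Y\cap\Psi^1\subseteq\operatorname{PMIN}_c(Y,K)\subseteq\operatorname{PMIN}(Y,K),\qquad Y\cap\Psi^2\subseteq\operatorname{WMIN}(Y,K).$$

*Proof.* A linear functional bounded below on $M_0$ lies in $K^+\times C^+$. This gives the first statement. If $y\in Y$ and $(k',c')\in\Lambda(y)$, then $y$ minimizes $k'$ on $Y$. For $k'\notin\ell(K^+)$, this implies weak minimality. For $k'\in K^{\&}$, it implies minimality with respect to $\{k'\ge0\}\in\mathscr D(K)$. □

### 4.4. Strong vector duality

**Theorem 4.1.** *Let $M$ be subsolid and $y\in E$.*

1° *$y\in\Psi^2$ if and only if (W) holds at $y$.*

2° *$y\in\Psi^1$ if and only if (H) holds at $y$.*

3° *Assume in addition that $\dim L<\infty$, or that $M$ is uniformly subsolid and $K$ has the exhaustion property. Then $y\in\Psi^1$ if and only if (B) holds at $y$.*

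*Proof.* The cone $T(y)$ contains $M-(y,0)$, whose affine hull has codimension at most one in $\operatorname{span}T(y)$. So $T(y)$ is subsolid by Proposition 3.1, and $\operatorname{acl}T(y)=\operatorname{cl}T(y)$ by Theorem 3.1. With (2.1) and Lemma 4.1, we obtain

$$N(y)=\{k\in K\mid k'(k)=0\text{ for all }(k',c')\in\Lambda(y)\}. \tag{4.1}$$

1° This is immediate from (4.1).

2° Let $(k',c')\in\Lambda(y)$ with $k'\in K^{\&}$. Put $D:=\{k'\ge0\}$ and choose $d$ with $k'(d)>0$. The functional $(k',c')$ is nonnegative on $T(y)+D\times\{0\}$ and negative at $(-d,0)$. Hence (H) holds.

Conversely, let $D$ and $d$ be as in (H). The cone $T(y)+D\times\{0\}$ is subsolid by Proposition 3.1 (2°). Theorem 3.1 and (2.1) give $(k',c')\in\Lambda(y)$ with $k'\in D^+$ and $k'(d)>0$. Then $k'$ is positive on $\operatorname{icor}D\supseteq K\setminus\ell(K)$, so $y\in\Psi^1$.

3° Necessity of (B) follows from (4.1). Now assume (B).

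If $\dim L<\infty$, choose finitely many pairs in $\Lambda(y)$ whose weights, restricted to $L$, span the restrictions of all weights occurring in $\Lambda(y)$. By (4.1), each point of $K\setminus\ell(K)$ has a positive value under one of the chosen weights. The sum of the pairs therefore belongs to $\Lambda(y)$ and has its weight in $K^{\&}$.

In the other case, let $B\subseteq M$ witness uniform subsolidness. The set $B_0:=B-(y,0)$ spans $Z_0:=\operatorname{span}T(y)$, and $L\times\{0\}\subseteq Z_0$. Put

$$\Sigma:=\{z'\in Z_0'\mid z'\ge0\text{ on }T(y),\ z'\le1\text{ on }B_0\}.$$

This set is convex, pointwise closed and pointwise bounded, hence pointwise compact. The same holds for $S:=\{z'(\cdot,0)|_L\mid z'\in\Sigma\}$.

Every member of $\Sigma$ extends to a member of $T(y)^+=\Lambda(y)$. In particular, the members of $S$ are nonnegative on $K$. Conversely, a member of $\Lambda(y)$ is affine and nonnegative on $M-(y,0)$, so it is bounded on $B_0$. A positive multiple of it thus restricts to a member of $\Sigma$.

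By (B) and (4.1), each $k\in K\setminus\ell(K)$ now satisfies $s(k)>0$ for some $s\in S$. The exhaustion property gives one $s$ that works for all such $k$. Extending the corresponding member of $\Sigma$ shows that $y\in\Psi^1$. □

As a consequence, stability itself can be tested one ray at a time.

**Corollary 4.1.** *Let $M_0$ be convex and subsolid, and let $k'\in K^+\setminus\ell(K^+)$. Put*

$$\varphi(v):=\inf\{k'(f(x))\mid x\in\widehat\Omega,\ g(x)\in v-C\},$$

*and assume that $\varphi(0)$ is finite. The scalarized problem is stable if and only if*

$$\inf_{t>0}\frac{\varphi(tv)-\varphi(0)}t>-\infty\qquad\text{for each }v\in V.$$

*Proof.* A multiplier $c'$ witnessing stability gives $\varphi(tv)\ge\varphi(0)-tc'(v)$.

Conversely, suppose that the problem is not stable. Consider the problem with objective $k'\circ f$ and ordering cone $\mathbb R_+$. Its image set is a linear image of $M_0$, hence subsolid. By Theorem 4.1 (1°), condition (W) fails for this problem at $\varphi(0)$. Remark 4.1 gives $(a,v)$ and $t_n>0$ with $\varphi(t_nv)\le\varphi(0)+t_n(a-n)$ for large $n$. The displayed infimum is then $-\infty$. □

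Converse duality rests on the next lemma, which needs no assumption on $M$ (compare [12] and [10, Lem. 4.3]).

**Lemma 4.2.** *We have*
$$\operatorname{MAX}(\Psi^1,K)=\{y\in\Psi^1\mid(y,0)\in\operatorname{cl}M\}.$$
*If $K^\circ\ne\emptyset$, then also*
$$\operatorname{WMAX}(\Psi^2,K)=\{y\in\Psi^2\mid(y,0)\in\operatorname{cl}M\}.$$

*Proof.* Put $K_1:=K\setminus\ell(K)$ and $K_2:=K^\circ$. The weights admitted in $\Psi^j$ are positive on $K_j$. Let $y\in\Psi^j$.

Suppose that $(y,0)\in\operatorname{cl}M$, and let $(k',c')$ certify a point $\tilde y\in\Psi^j$. This functional is at least $k'(\tilde y)$ on $\operatorname{cl}M$. Thus $k'(y)\ge k'(\tilde y)$, and $\tilde y\notin y+K_j$. So $y$ is (weakly) maximal.

Suppose that $(y,0)\notin\operatorname{cl}M$. Separation gives $(u',v')\in E'\times V'$ that is at least $u'(y)+1$ on $M$. Necessarily $(u',v')\in K^+\times C^+$. Choose $k\in K_j$ with $u'(k)\le1$. If $(k',c')$ certifies $y\in\Psi^j$, then $(k'+u',c'+v')$ certifies $y+k\in\Psi^j$. So $y$ is not (weakly) maximal. □

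### 4.5. Main vector duality theorems

We can now describe the dual solution sets without reference to dual variables.

**Theorem 4.2.** *Let $M$ be subsolid.*

1° *If $K^\circ\ne\emptyset$, then*
$$\operatorname{WMAX}(\Psi^2,K)=\{y\in\bar A\mid N(y)\ne K\}. \tag{4.2}$$

2° *$\operatorname{MAX}(\Psi^1,K)$ is the set of points of $\bar A$ at which (H) holds.*

3° *If $\dim L<\infty$, or if $M$ is uniformly subsolid and $K$ has the exhaustion property, then*
$$\operatorname{MAX}(\Psi^1,K)=\{y\in\bar A\mid N(y)=\ell(K)\}. \tag{4.3}$$

*Proof.* By Theorem 3.1, $(y,0)\in\operatorname{cl}M$ if and only if $y\in\bar A$. Combine Lemma 4.2 with Theorem 4.1. □

**Theorem 4.3.** *Let $M$ be subsolid and $K^\circ\ne\emptyset$.*

1° *The identity*
$$\operatorname{WMIN}(f[\Omega],K)=f[\Omega]\cap\operatorname{WMAX}(\Psi^2,K)$$
*holds if and only if (W) holds at every point of $\operatorname{WMIN}(f[\Omega],K)$.*

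2° *The identity*
$$\operatorname{WMIN}(A,K)=\operatorname{WMAX}(\Psi^2,K)$$
*holds if and only if (W) holds at every point of $\operatorname{WMIN}(A,K)$ and at no point of $\bar A\setminus A$.*

*Proof.* Let $Y=f[\Omega]$ or $Y=A$. By (4.2) and Lemma 4.1,

$$Y\cap\operatorname{WMAX}(\Psi^2,K)=\{y\in Y\mid\text{(W) holds at }y\}\subseteq\operatorname{WMIN}(Y,K).$$

Equality holds exactly when (W) holds on $\operatorname{WMIN}(Y,K)$. Again by (4.2), the dual solutions outside $A$ are the points of $\bar A\setminus A$ that satisfy (W). □

**Theorem 4.4.** *Let $M$ be subsolid.*

1° *The identity*
$$\operatorname{PMIN}(f[\Omega],K)=f[\Omega]\cap\operatorname{MAX}(\Psi^1,K)$$
*holds if and only if (H) holds at every point of $\operatorname{PMIN}(f[\Omega],K)$.*

2° *The identity*
$$\operatorname{PMIN}(A,K)=\operatorname{MAX}(\Psi^1,K)$$
*holds if and only if (H) holds at every point of $\operatorname{PMIN}(A,K)$ and at no point of $\bar A\setminus A$.*

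*Both statements remain true with $\operatorname{PMIN}_c$ in place of $\operatorname{PMIN}$. Under the assumptions of Theorem 4.2 (3°), condition (H) may be replaced by (B).*

*Proof.* Repeat the preceding proof, using Theorem 4.2 (2°, 3°) and the inclusions for $\Psi^1$ in Lemma 4.1. □

If $M_0$ is convex and algebraically closed, then $\bar A=A$, and the requirements on $\bar A\setminus A$ are void. We next show that the assumptions of [10] imply the ray conditions.

**Proposition 4.2.** *Let $V=\{0\}$, let $A$ be convex, and let $K$ be relatively solid. Suppose that $y\in A$ satisfies (1.1). Then $M$ is uniformly subsolid. Moreover, (W) holds at $y$ if $y\in\operatorname{WMIN}(A,K)$, and (H) holds at $y$ if $y\in\operatorname{PMIN}(A,K)$.*

*Proof.* We identify $M$ with $A$, which is relatively solid by (1.1). Fix $e\in\operatorname{icor}K$. For each $w\in\operatorname{span}(A-y)$, condition (1.1) gives $\varepsilon>0$ with $e+\varepsilon w\in A-y$. Hence

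$$T(y)+L=\operatorname{span}(A-y). \tag{4.4}$$

In the weak case, put $D:=K$. In the proper case, choose $D_0\in\mathscr C(K)$ with $y\in\operatorname{MIN}(A,D_0)$, and put $D:=D_0\cap L$. Since $K\setminus\ell(K)$ spans $L$ and lies in $\operatorname{icor}D_0$, we have $D\in\mathscr C(K)$.

In both cases $\operatorname{span}D=L$, $0\notin\operatorname{icor}D$, and $A\cap(y-\operatorname{icor}D)=\emptyset$. As $D+\operatorname{icor}D=\operatorname{icor}D$, the cone $T(y)+D$ does not meet $-\operatorname{icor}D$.

Let $d\in\operatorname{icor}D$, and suppose that $-d\in\operatorname{acl}(T(y)+D)$. By (2.2), some $w\in T(y)+D$ satisfies $w-nd\in T(y)+D$ for all $n$. By (4.4), $-w=w_1+l$ with $w_1\in T(y)$ and $l\in L$. Thus

$$-(l+nd)=(w-nd)+w_1\in T(y)+D.$$

But $l+nd\in\operatorname{icor}D$ for large $n$, a contradiction. □

**Remark 4.2.** Under (R4), the set $\Psi^2$ is unchanged if $\widehat\Omega$ is replaced by $\Omega$ and $V$ by $\{0\}$. The same holds for $\Psi^1$ under (R3); see [10, Rem. 4.8]. If $A$ is convex, the reformulated problem has $M=A$ and $\bar A=\operatorname{acl}A$. For relatively solid $K$, weakly or properly minimal points of $f[\Omega]$ keep this property in $A$ [10, Lem. 3.2].

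Proposition 4.2 and Theorems 4.2–4.4 therefore yield the duality statements of [10, Th. 4.5 and 4.7]. In the degenerate case $\operatorname{PMIN}(A,K)=\emptyset$ of the latter theorem, where (1.1) is void, Lemmas 4.1 and 4.2 suffice.

**Remark 4.3.** Suppose that the hypotheses of [10, Th. 4.5 (4°)] hold and $\operatorname{WMIN}(A,K)\ne\emptyset$. Then some weight in $K^+\setminus\ell(K^+)$ is bounded below on $A$. For $a\in A$ and $e\in\operatorname{icor}K$, there is thus a largest $t$ with $a-te\in A$, and this point is weakly minimal. By (1.1), the set $a+L$ meets $\operatorname{icor}A$.

Consequently, the image of $A$ in $E/L$ equals its own intrinsic core. If $E$ is finite-dimensional and $f[\Omega]$ is compact, this is possible only when $f[\Omega]$ lies in a single translate of $L$. Theorem 4.3 has no such restriction.

### 4.6. Sharpness of the assumptions

**Lemma 4.3.** *Let $P$ be a convex cone with $P^+\ne\ell(P^+)$ that is not subsolid. Then some superlinear function $u:P\to\mathbb R_+$ has no linear majorant.*

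*Proof.* By Theorem 3.1, some concave $h:P\to\mathbb R_+$ has no affine majorant. For $x,z\in P$ and $0<\varepsilon<1$,

$$h(x+z)\ge(1-\varepsilon)h(x)+\varepsilon h(x+z/\varepsilon)\ge(1-\varepsilon)h(x).$$

So $h(x+z)\ge h(x)$.

Choose $\lambda\in P^+$ and $x_0\in P$ with $\lambda(x_0)=1$. Put $u(x):=\lambda(x)h(x/\lambda(x))$ if $\lambda(x)>0$, and $u(x):=0$ otherwise. Concavity and monotonicity of $h$ show that $u$ is superlinear. Since $\lambda(x+x_0)\ge1$ and $h(0)\ge0$, we also have

$$h(x)\le h(x+x_0)\le u(x+x_0).$$

A linear majorant of $u$ would therefore give an affine majorant of $h$. □

**Theorem 4.5.** *Let $K$ be relatively solid and let $C$ be $\tau_c$-closed. The following are equivalent.*

1° *Formula (4.2) holds for every convex problem (P) with these two cones.*

2° *The spans of $K$ and $C$ have finite codimension, and $C$ is subsolid.*

*Proof.* Under 2°, Proposition 3.1 (2°, 3°) shows that $K\times C$, and then $M$, is subsolid. So Theorem 4.2 gives 1°.

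Suppose that 2° fails. Fix $e\in\operatorname{icor}K$ and $k_0'\in K^+$ with $k_0'(e)=1$. We construct a convex problem with $0\in A$, $0\notin\Psi^2$ and $e\notin N(0)$, which contradicts (4.2).

*Case 1: $C$ is not subsolid.* Then $C$ is not a subspace. As it is $\tau_c$-closed, $C^+\ne\ell(C^+)$. Take $u$ from Lemma 4.3 and put

$$X:=V,\qquad\widehat\Omega:=C,\qquad f(x):=-u(x)e,\qquad g(x):=x.$$

Then $0\in A$, and $M_0=M=T(0)$ is a convex cone. A certificate $(k',c')$ for $0\in\Psi^2$ would give the linear majorant $c'/k'(e)$ of $u$. Hence $0\notin\Psi^2$.

Suppose that $e\in N(0)$. Then $(a-ne,v)\in M_0$ for some $(a,v)$ and all $n$. So there are $x_n\in C$ with

$$v-x_n\in C,\qquad a+(u(x_n)-n)e\in K.$$

The first relation gives $v\in C$ and $u(x_n)\le u(v)$. Applying $k_0'$ to the second gives $n\le k_0'(a)+u(v)$ for all $n$, which is impossible.

*Case 2: $L\times\operatorname{span}C$ has infinite codimension.* Let $X:=\mathbb R^{(\mathbb N)}$. Choose a linear map $(J_1,J_2):X\to E\times V$ that is injective modulo $L\times\operatorname{span}C$. By Remark 3.1 and Lemma 4.3, there is a superlinear $u\ge0$ on $\widehat\Omega:=\mathbb R_+^{(\mathbb N)}$ without a linear majorant. Put

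$$f(x):=J_1x-u(x)e,\qquad g(x):=J_2x.$$

Again $0\in A$ and $M_0=T(0)$, and a certificate for $0\in\Psi^2$ would give a linear majorant of $u$.

Suppose that $(a-ne,v)\in M_0$ for all $n$. These points agree modulo $L\times\operatorname{span}C$, so they all arise from the same $x\in\widehat\Omega$. Hence $n\le k_0'(a-J_1x)+u(x)$ for all $n$, a contradiction. Thus $e\notin N(0)$. □

**Theorem 4.6.** *The following are equivalent.*

1° *$K$ has the exhaustion property.*

2° *Formula (4.3) holds for every problem with ordering cone $K$ for which $M$ is uniformly subsolid.*

3° *Formula (4.3) holds for every convex problem with ordering cone $K$, one scalar inequality constraint, and relatively solid $M$.*

*Proof.* Theorem 4.2 gives 1° ⇒ 2°, and Proposition 3.1 gives 2° ⇒ 3°.

Assume 3°, and let $S$ satisfy the assumptions of Definition 3.2. The set $S_0:=[0,1]\cdot S$ is convex and pointwise compact. Put

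$$X=\widehat\Omega:=L,\qquad C:=\mathbb R_+,\qquad f(x):=x,\qquad g(x):=\max_{s\in S_0}s(-x).$$

The function $g$ is finite, sublinear and $K$-decreasing. So $M$ is its epigraph, which is relatively solid, and $0\in A$.

For every linear extension $\tilde s$ of an element $s\in S$, we have $(\tilde s,1)\in\Lambda(0)$. Hence $N(0)=\ell(K)$ by (4.1), and 3° gives $0\in\Psi^1$. There are thus $k'\in K^{\&}$ and $c\ge0$ with

$$k'(z)\le c\max_{s\in S_0}s(z)\qquad\text{for all }z\in L.$$

Separation in $L'$ with the topology of pointwise convergence yields $k'|_L\in cS_0$. So $k'|_L$ is a positive multiple of a member of $S$, and this member is positive on $K\setminus\ell(K)$. □

**Remark 4.4.** Uniformity cannot be dropped in Theorem 4.6 (2°). Take $X=\widehat\Omega=E=\ell^2$, $K=\ell^2_+$, $V=\mathbb R^{\mathbb N}$, $C=\mathbb R^{\mathbb N}_+$, $f(x)=x$ and $g(x)=-x$. Then $K$ has the exhaustion property. The set $M=\{(y,v)\mid y+v\ge0\}$ is closed in a Fréchet space, hence subsolid, and $N(0)=\{0\}$.

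However, $(k',c')\in\Lambda(0)$ forces $k'=c'|_{\ell^2}$. Positive functionals on $\mathbb R^{\mathbb N}$ are continuous and therefore depend on finitely many coordinates. Thus $0\notin\Psi^1$.

We close with a problem for which the duality identities hold although (R3), (R4), (1.1) and the relative solidness of $A$ all fail.

**Example 4.1.** Let $X=\ell^2$, $E=\mathbb R\times\ell^2$, $K=\mathbb R_+\times\{0\}$, $C=\mathbb R_+$ and $\widehat\Omega=\ell^2_+$. Put $Jx:=(x_n/n)_n\in\ell^1$. Let $\sigma$ be a linear extension to $\ell^2$ of the summation functional on $\ell^1$. Define

$$f(x):=(-\sigma(Jx),Jx),\qquad g(x):=x_1^2.$$

Both maps are norm continuous, and

$$M=M_0=\{(t,Jx,v)\mid x\in\ell^2_+,\ t\ge-\sigma(Jx),\ v\ge x_1^2\}.$$

This set is an injective linear image of a closed convex subset of a Banach space. It is therefore uniformly subsolid and algebraically closed, so $\bar A=A$.

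We have $\operatorname{WMIN}(A,K)=\operatorname{PMIN}(A,K)=f[\Omega]$. At each such point $y$, the cone $T(y)$ lies in $\{(t,w,v)\mid t+\sigma(w)\ge0\}$, so $N(y)=\{0\}$. Theorems 4.3 and 4.4 give

$$\operatorname{WMAX}(\Psi^2,K)=\operatorname{MAX}(\Psi^1,K)=f[\Omega].$$

On the other hand, $\operatorname{icor}A=\emptyset$, because $\operatorname{icor}\ell^2_+=\emptyset$. The weight $k'(t,w):=t+\sigma(w)-w_1$ belongs to $K^{\&}$ and satisfies $k'(f(x))=-x_1$. Its scalarized problem has value $0$, whereas $\inf_{x_1\ge0}(-x_1+cx_1^2)<0$ for every $c\ge0$. So (R3) and (R4) fail.

Finally, let $x\in\Omega$ have $x_n>0$ for all $n\ge2$, and let $e_n$ denote the unit vectors. A weight $k'$ certifying $f(x)$ must vanish at $f(e_n)$ for $n\ge2$. Hence $k'(0,e_n)=k'(1,0)>0$ for these $n$, and $k'$ is not norm continuous. Theorem 4.2 would thus be false in general if only continuous dual variables were admitted.

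## 5. Conclusions

For a subsolid convexified image set, the solutions of both Lagrangian vector duals are determined by algebraic closures of primal sets. The resulting criteria for the duality identities are necessary and sufficient. They require neither stability of the scalarized problems nor intrinsic core points of the upper image.

Theorem 4.5 gives the exact range of the weak criterion for relatively solid ordering cones and $\tau_c$-closed constraint cones. Theorem 4.6 does the same for the Benson-type criterion on uniformly subsolid image sets. We do not know whether the product of two subsolid sets is always subsolid. A positive answer would extend Proposition 4.1 (3°) to all pairs of subsolid cones whose spans have finite codimension.
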